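# On the limits of truncated orthogonalization in subspace-constrained randomized Krylov methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace-constrained iterative-sketching-based Krylov (SC-IS-Krylov) method of Sun, Qi, Han and Xie orthogonalizes each stochastic gradient against the last $\ell-1$ search directions. Its expected squared error is known to contract by $1-\mu$ per iteration, where $\mu$ is a spectral parameter of the sketched matrix. With the identity sketch it attains a rate of order $\sqrt\mu$ for every $\ell\ge2$. We show that a random choice between two row blocks can destroy this acceleration. For all $\ell\ge4$ and $0<\mu\le(4\ell)^{-2}$, we construct a sparse system with at most $2\ell+3$ unknowns on which, with probability at least $1/8$, the relative squared error stays above $e^{-6\ell\mu k}/21$ for all $k$. The bound also holds for Notay's truncation–restart rule, for which it is sharp up to constants. For pure truncation with $\ell\ge3$, a second example, based on rare sketches, has asymptotic mean-square factor at least $1-17\mu$, although one more stored direction gives finite termination. We also show that subspace constraints can themselves cause the slowdown. All results concern exact arithmetic and specially constructed systems.

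**Key words:** linear systems, randomized iterative methods, subspace constraints, flexible conjugate gradients, truncation, lower bounds

**Mathematics subject classification (2020):** 65F10, 65F08, 68Q25, 68W20

## 1. Introduction

Randomized Kaczmarz-type methods [16] solve a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1.1}$$
using a small random part of the equations at each step. Lok and Rebrova [9] proposed keeping a fixed subset of the equations satisfied throughout. Sun, Qi, Han and Xie [18] extended this idea to general sketches and combined it with truncated Gram–Schmidt orthogonalization.

Their SC-IS-Krylov method is defined as follows. Split the rows into constraint rows $\mathcal I_p$ and remaining rows $\mathcal I_r$. Put $P=I-A_{\mathcal I_p}^\dagger A_{\mathcal I_p}$ and $x^0=A_{\mathcal I_p}^\dagger b_{\mathcal I_p}$. At iteration $k$, independent sketching matrices are drawn from a fixed distribution until one of them, $S_k$, has a nonzero sketched residual. Then
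$$
\begin{aligned}
d^k&=-PA_{\mathcal I_r}^\top S_kS_k^\top(A_{\mathcal I_r}x^k-b_{\mathcal I_r}),\qquad
p^k=d^k-\sum_{i=j_k}^{k-1}\frac{\langle d^k,p^i\rangle}{\|p^i\|_2^2}\,p^i,\\
x^{k+1}&=x^k+\frac{\|S_k^\top(A_{\mathcal I_r}x^k-b_{\mathcal I_r})\|_2^2}{\|p^k\|_2^2}\,p^k ,
\end{aligned}\tag{1.2}
$$
where $j_k=\max\{k-\ell+1,0\}$ and $\ell$ is the truncation parameter.

By [18, Theorem 4.2], the error $e^k=x^k-A^\dagger b$ satisfies
$$\mathbb E_k\|e^{k+1}\|_2^2\le(1-q_k\mu)\|e^k\|_2^2,\qquad q_k\ge1. \tag{1.3}$$
Here $\mathbb E_k$ is the expectation given the past, and $\mu$ is defined in Section 2.1. The factor $q_k$ depends on the trajectory, and the guarantee $q_k\ge 1$ does not improve with $\ell$.

Two cases suggest that much more might be true. If the sketch is always the identity, every $\ell\ge2$ gives the conjugate gradient normal equation (CGNE) method, whose rate is of order $\sqrt\mu$. If $\ell\ge\operatorname{rank}(A_{\mathcal I_r}P)$, the method terminates [18, Remark 4.5]. We study how far (1.3) can be improved between these cases.

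### 1.1. Our contributions

1. **Two blocks.** For $\ell\ge4$ and $\mu\le(4\ell)^{-2}$, we give a system with two uniformly sampled row blocks on which the method needs $\Omega((\ell\mu)^{-1}\log(1/\varepsilon))$ iterations, with probability at least $1/8$, to reach a small relative error $\varepsilon$ (Theorem 3.3). A square-root rate therefore requires $\ell=\Omega(\mu^{-1/2})$. The bound covers a class of rules for discarding directions. Notay's rule belongs to this class and attains the bound up to constants (Proposition 4.1).

2. **Many blocks.** For even $t$, $\ell\ge\max\{t,4\}$ and $\mu\lesssim t/\ell^2$, we give a system with $t$ blocks on which the rate is $O(\ell\mu/t)$. This holds with high probability over $K$ iterations when $t$ is large and $\ell\gtrsim t\log(tK)$ (Theorem 3.5).

3. **Constraints.** On a suitably enlarged matrix, no choice of a prescribed number of constraint rows removes the worst case. On another system, the unconstrained method terminates in $O(\ell)$ iterations, while a particular set of $O(\ell)$ constraint rows produces the slow behavior (Proposition 3.6).

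4. **Pure truncation.** For every $\ell\ge3$, the asymptotic mean-square factor can be at least $1-17\mu$ on a system of order $\ell+1$, with a sketch that is almost always the identity (Theorem 4.2). In this asymptotic sense, (1.3) cannot be improved by more than an absolute constant. The example uses an event of very small probability.

### 1.2. Related work

#### 1.2.1. Kaczmarz methods with memory

Minimizing the error over several previous steps underlies the generalized Gearhart–Koshy acceleration [15], adaptive heavy ball and minimal error momentum [19, 10], and the unconstrained IS-Krylov method [17]. We are not aware of an earlier lower bound that gives the dependence of (1.2) on $\ell$ for a fixed number of randomly sampled blocks.

#### 1.2.2. Flexible conjugate gradients

Writing $x=x^0+PA_{\mathcal I_r}^\top y$ turns (1.2) into the flexible conjugate gradient method [1, 5, 12] for the matrix $A_{\mathcal I_r}PA_{\mathcal I_r}^\top$, with preconditioners $S_kS_k^\top$. Knyazev and Lashuk [7] proved that this method can be as slow as steepest descent. They choose a new preconditioner adversarially at every step, in a dimension exceeding the number of iterations. In Theorem 3.3, two preconditioners are fixed in advance and sampled at random, and the dimension is $O(\ell)$.

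Crowder and Wolfe [2] and Powell [13] showed that conjugate gradients with a nonstandard initial direction may converge only linearly. Our slow orbits are of this kind. We must also make the orbit unaffected by a window of length $\ell$, and make the algorithm reach it from its standard initialization.

#### 1.2.3. Lower bounds for limited memory

The closest quantitative result is due to Kuruzov, Dorofeev and Gasnikov [8, Theorem 4.2]. They show that exact subspace minimization with a window of length $m$ can need $\Omega(\kappa/m)$ iterations per digit on smooth strongly convex functions with condition number $\kappa$. Their cyclic tail [8, Lemma 4.5] consists of geometrically decaying, locally orthogonal steps, as does our orbit. Their objective cannot be quadratic, since on a quadratic their window method is conjugate gradients. Our problem is a linear system, and the slowdown comes from random sketching.

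Oracle lower bounds such as [3] apply to all algorithms but are matched by CGNE. The bounds below are larger and are specific to (1.2).

### 1.3. Organization

Section 2 fixes notation. Section 3 contains the lower bounds for partition sampling. Section 4 examines their sharpness, and Section 5 lists what remains open. The longer proofs are in the appendix.

## 2. Notation and preliminaries

### 2.1. Notation

From now on, $\|\cdot\|$ denotes the Euclidean or spectral norm. As in [18], we assume $\mathbb E[SS^\top]\succ0$. Define
$$M_S=\frac{PA_{\mathcal I_r}^\top SS^\top A_{\mathcal I_r}P}{\|S^\top A_{\mathcal I_r}P\|^2},\qquad M=\mathbb E[M_S],$$
with $0/0=0$. Then $0\preceq M_S\preceq I$, and $M$ is positive definite on $\mathcal R=\operatorname{Range}(PA_{\mathcal I_r}^\top)$. We let $\mu$ be the smallest nonzero eigenvalue of $M$. In the notation of [18], $\mu=\sigma_{\min}^2(H^{1/2}A_{\mathcal I_r}P)$.

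All errors lie in $\mathcal R$ and satisfy $A_{\mathcal I_r}x^k-b_{\mathcal I_r}=A_{\mathcal I_r}Pe^k$; see [18, Section 3]. Hence $d^k$ is a negative multiple of the *gradient* $M_{S_k}e^k$, and a draw $S$ is rejected exactly when $M_Se^k=0$. Rejected draws do not count as iterations. After termination, all errors are taken to be zero.

In *partition sampling*, the rows are divided into fixed blocks and $S^\top$ selects one block. Constraint rows, if any, are deleted from their blocks.

### 2.2. Memory schedules

**Definition 2.1.** An *$\ell$-schedule* is a nondecreasing sequence of integers $(j_k)$ with
$$j_0=j_1=j_2=j_3=0,\qquad k-\ell+1\le j_k\le k-1\quad(k\ge1).$$
It may depend on the run.

Thus an $\ell$-schedule retains between one and $\ell-1$ recent directions, and discards nothing in the first four iterations. For $\ell\ge4$, examples include *pure truncation*, as in (1.2), and the *truncation–restart rule* of Notay [12]:
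$$j_0=0,\qquad j_k=k-\max\{1,\ k\bmod\ell\}\quad(k\ge1). \tag{2.1}$$

The next fact is standard; compare [7, Lemma 3.2] and [18, Lemma 4.1].

**Lemma 2.2.** *Let $(j_k)$ be nondecreasing with $0\le j_k\le k$. Then $p^{j_k},\dots,p^k$ are nonzero and mutually orthogonal, and their span contains $M_{S_k}e^k$. The error $e^{k+1}$ is the projection of $e^k$ onto the orthogonal complement of this span.*

*Proof.* By induction, $p^{j_k},\dots,p^{k-1}$ are mutually orthogonal and orthogonal to $e^k$. Therefore $p^k$ is orthogonal to them, and
$$\langle p^k,e^k\rangle=\langle d^k,e^k\rangle=-\|S_k^\top A_{\mathcal I_r}Pe^k\|^2\ne0.$$
The update is thus $e^{k+1}=e^k-\langle e^k,p^k\rangle p^k/\|p^k\|^2$. ∎

## 3. Lower bounds for partition sampling

Until Section 3.4 we take $\mathcal I_p=\emptyset$, so $x^0=0$. Our matrices have full column rank, so any initial error $e^0$ is obtained by setting $b=-Ae^0$.

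### 3.1. A slowly converging orbit

Fix an even integer $L\ge4$ and an angle $\psi\in(0,\pi/4]$, and put $\rho=(\cos\psi)^{1/L}$. We identify $\mathbb C^L$ with $\mathbb R^{2L}$, with inner product $\operatorname{Re}(x^*y)$.

Let $u_0,\dots,u_{L-1}$ be the standard basis of $\mathbb C^L$. Extend it to all integer indices by $u_{k+L}=e^{\mathrm i\psi}u_k$, and let $U$ be the orthogonal map with $Uu_k=u_{k+1}$. Define
$$B=I-\rho U,\qquad \Delta_k=\rho^ku_k,\qquad w_k=\sum_{j\ge k}\Delta_j\qquad(k\in\mathbb Z).$$
Let $E_0$ and $E_1$ be the projectors onto the even and odd complex coordinates, and put
$$Q_i=\frac{B^\top E_iB}{1+\rho^2},\qquad i=0,1.$$

We add one real unknown and define two row blocks, with zero rows deleted:
$$A_0=\begin{pmatrix}\dfrac{E_0B}{\sqrt{1+\rho^2}}&0\\0&\rho\end{pmatrix},\qquad
A_1=\begin{pmatrix}\dfrac{E_1B}{\sqrt{1+\rho^2}}&0\\0&\dfrac1{\sqrt2}\end{pmatrix}. \tag{3.1}$$
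The matrix $A$ formed from them has $2L+2$ rows, $2L+1$ columns, and at most three nonzero entries per row.

**Lemma 3.1.** *The following statements hold.*

1. *Any $L$ consecutive vectors $\Delta_j$ are mutually orthogonal, and $w_k\perp\Delta_j$ for $k-L\le j\le k-1$. Moreover, $\|w_k\|^2=\rho^{2k}/(1-\rho^2)$.*
2. *$Q_0$ and $Q_1$ are orthogonal projectors, and*
$$Q_iw_k=\begin{cases}(\Delta_k-\rho^2\Delta_{k-1})/(1+\rho^2),&k\equiv i\pmod 2,\\0,&\text{otherwise.}\end{cases}$$
3. *The matrices $M_S$ of the two blocks are $M_0=Q_0\oplus\rho^2$ and $M_1=Q_1\oplus\frac12$. Under uniform sampling, $\rho^2\ge e^{-5L\mu}$. As $\psi$ varies, $\mu$ takes every value in $(0,1/(7L^2)]$.*

Along the sequence $(w_k)$, only one block has a nonzero residual at each step. Orthogonalizing its gradient against the previous step gives $\Delta_k$, which is already orthogonal to the last $L-1$ steps. Further stored directions therefore have no effect.

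### 3.2. Two blocks

It remains to reach this orbit from an empty memory. Since $B$ is invertible, we can write
$$\Delta_{-1}=\chi-\omega,\qquad \chi=B^\top E_1B^{-\top}\Delta_{-1},\qquad \omega=-B^\top E_0B^{-\top}\Delta_{-1}.$$
Let $\xi$ be a vector along the extra coordinate with $\|\xi\|=\|\chi\|$, and choose
$$e^0=w_0-2\chi-4\xi. \tag{3.2}$$

**Lemma 3.2.** *Run (1.2) on (3.1)–(3.2) with an $L$-schedule, and suppose that the first three draws are the blocks $1,0,0$. Then all three draws are accepted. For every $k\ge0$ we have $e^{k+3}=w_k$, and only block $k\bmod2$ can be accepted at iteration $k+3$. In particular,*
$$\|e^k\|^2\ge\tfrac1{21}\,\rho^{2k}\|e^0\|^2\qquad(k\ge0).$$

**Theorem 3.3.** *Let $\ell\ge4$ and $0<\mu\le(4\ell)^{-2}$. There is a consistent system with at most $2\ell+3$ unknowns and two uniformly sampled row blocks, whose spectral parameter is $\mu$, with the following property. For every $\ell$-schedule, with probability at least $1/8$,*
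$$\|e^k\|^2\ge\tfrac1{21}\,e^{-6\ell\mu k}\,\|e^0\|^2\qquad\text{for all }k\ge0. \tag{3.3}$$

*Proof.* Let $L$ be the smallest even integer with $L\ge\ell$. Then $L\le\min\{\ell+1,6\ell/5\}$, so $\mu\le1/(7L^2)$. Choose $\psi$ by Lemma 3.1(3). Every $\ell$-schedule is an $L$-schedule, and the first three draws are $1,0,0$ with probability $1/8$. Now apply Lemma 3.2 and $\rho^2\ge e^{-5L\mu}\ge e^{-6\ell\mu}$. ∎

**Remark 3.4.** In this example $A^\top A=2M$, and the condition number $\kappa$ of $A$ satisfies $1/(2\mu)\le\kappa^2\le1/\mu$. The method therefore needs $\Omega(\kappa^2/\ell)$ iterations per digit, while CGNE terminates within $2\ell+3$ iterations.

If a bound $\mathbb E\|e^k\|^2\le Ce^{-c\sqrt\mu\,k}\|e^0\|^2$ holds for all two-block systems with parameter $\mu$ and some $\ell\ge4$, then (3.3) forces
$$\ell\ge\min\{1/4,\ c/6\}\,\mu^{-1/2}.$$
Sampling in proportion to squared Frobenius norms changes only the constants, since $\|A_0\|_F^2=L+\rho^2$ and $\|A_1\|_F^2=L+\frac12$.

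### 3.3. Many blocks

With more blocks, the stored directions can be spread over independent subsystems. This lowers the possible gain from $\ell$ to $\ell/t$ and raises the probability of slow convergence.

**Theorem 3.5.** *There are absolute constants $c,C>0$ such that the following holds. Let $t\ge2$ be even, $\ell\ge\max\{t,4\}$ and $0<\mu\le ct/\ell^2$. There is a consistent system with at most $132\ell$ unknowns, $t$ uniformly sampled row blocks and spectral parameter $\mu$, such that for every integer $K\ge\ell$, pure truncation satisfies*
$$\|e^k\|^2\ge c\,e^{-C\ell\mu k/t}\,\|e^0\|^2\qquad(0\le k\le K)$$
*with probability at least $1-e^{-t/128}-192\,tK\,e^{-\ell/(8t)}$.*

### 3.4. The role of the constraints

Subspace constraints never worsen the parameter $\mu$ [18, Proposition 3.4]. The corresponding statement for the actual iterates is false.

**Proposition 3.6.** *Let $\ell\ge4$ and $0<\mu\le(4\ell)^{-2}$. In both parts below, two row blocks are sampled uniformly and any $\ell$-schedule may be used.*

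1. *For every $m_p$ there is a matrix with at most $(m_p+1)(2\ell+3)$ columns with the following property. For each set $\mathcal I_p$ of at most $m_p$ rows, the constrained method has parameter $\mu$, and for some consistent right-hand side it satisfies (3.3) with probability at least $1/8$.*
2. *There is a consistent system on which the unconstrained method terminates within $4\ell+7$ iterations with probability one. For a suitable set of at most $2\ell+4$ constraint rows, the constrained method on the same system has parameter $\mu$ and satisfies (3.3) with probability at least $1/8$.*

Part 1 applies to all five selection strategies in [18, Section 3.2], because they choose $\mathcal I_p$ without looking at $b$.

## 4. Sharpness of the bounds

### 4.1. The truncation–restart rule

Call $\nu$ a *variance bound* if
$$\mathbb E[M_SM^\dagger M_S]\preceq\nu M.$$
This is the parameter used for accelerated sketch-and-project methods [6]. For $t$ uniformly sampled blocks, $M_S\preceq tM$ gives $M_SM^\dagger M_S\preceq tM_S$, so one may take $\nu=t$.

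The following estimate serves as a benchmark for the lower bound. Its proof is the usual auxiliary-sequence argument for accelerated methods [11, 6], combined with exact minimization over a span as in [4].

**Proposition 4.1.** *Consider any consistent system, constraint set and sketch distribution with variance bound $\nu$. If $\ell\ge2$ and $\mu\ell^2\le\nu$, then the rule (2.1) gives*
$$\mathbb E\|e^k\|^2\le\exp\Big(-\frac{\ell\mu k}{12\nu}\Big)\|e^0\|^2\qquad(k=\ell,2\ell,\dots).$$

Suppose that $\ell\ge4$ and $\mu\le(4\ell)^{-2}$. For two uniformly sampled blocks, Theorem 3.3 and Proposition 4.1 show that the best worst-case mean-square complexity among $\ell$-schedules is
$$\Theta\Big(\frac1{\ell\mu}\log\frac1\varepsilon\Big)$$
for all $\varepsilon$ below an absolute constant. For $t$ blocks, the rate $\ell\mu/t$ in Proposition 4.1 has the same order as the bound for pure truncation in Theorem 3.5.

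### 4.2. The asymptotic factor of pure truncation

Proposition 4.1 does not extend to pure truncation, even when the variance bound is close to one.

**Theorem 4.2.** *Let $\ell\ge3$ and $\delta>0$. There are a nonsingular system of order $\ell+1$ and a finitely supported sketch distribution with $\mathbb P(S=I)\ge1-\delta$, variance bound $1+\delta$ and parameter $\mu\le\delta$, such that pure truncation with $\mathcal I_p=\emptyset$ satisfies*
$$\liminf_{k\to\infty}\big(\mathbb E\|e^k\|^2\big)^{1/k}\ge1-17\mu .$$

**Remark 4.3.** By (1.3), the corresponding upper limit is at most $1-\mu$. With truncation parameter $\ell+1$, the method terminates on this system. For $\delta\le\ell^{-2}$, the rule (2.1) has an asymptotic rate that is better by a factor $\Omega(\ell)$, with the same storage.

The proof uses $\ell-1$ rare sketches in a prescribed order. The theorem therefore limits mean-square guarantees, and says nothing about a typical run.

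## 5. Concluding remarks

With two random blocks, storing $\ell-1$ directions improves the worst-case rate $\mu$ by at most a factor of order $\ell$, in the range $4\le\ell\le1/(4\sqrt\mu)$. Truncation–restart attains this factor. For general sketch distributions, the worst-case asymptotic mean-square rate of pure truncation remains of order $\mu$ for every $\ell\ge3$.

Some questions remain open. For pure truncation with two uniformly sampled blocks, we have not determined the worst-case cost per digit within the range from $1/(\ell\mu)$ to $1/\mu$. Theorem 3.3 does not cover $\ell=2,3$. Our examples also use designed partitions and right-hand sides, and their orbits rely on exact identities. They do not predict the behavior of random partitions or Gaussian sketches on typical data.

## 6. Appendix. Proofs of the main results

### 6.1. Proof of Lemma 3.1

*Part 1.* Any $L$ consecutive vectors $\Delta_j$ occupy distinct complex coordinates, so they are orthogonal. Put $\zeta=\cos\psi\,e^{\mathrm i\psi}$. Then $\Delta_{j+L}=\zeta\Delta_j$ and $1-\zeta=-\mathrm i\sin\psi\,e^{\mathrm i\psi}$. Summing the geometric series gives
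$$w_k=\frac{\zeta}{1-\zeta}\sum_{j=k-L}^{k-1}\Delta_j=\mathrm i\cot\psi\sum_{j=k-L}^{k-1}\Delta_j .$$
The coefficient is purely imaginary, so $w_k\perp\Delta_j$ for $k-L\le j\le k-1$.

In particular, $w_k=w_{k+1}+\Delta_k$ is an orthogonal sum. Hence $\|w_k\|^2=\sum_{j\ge k}\rho^{2j}=\rho^{2k}/(1-\rho^2)$.

*Part 2.* Since $L$ is even, $U$ exchanges even and odd coordinates. Therefore
$$E_iBB^\top E_i=(1+\rho^2)E_i, \tag{6.1}$$
so $Q_i$ is an orthogonal projector. From $\rho U\Delta_j=\Delta_{j+1}$ we obtain
$$Bw_k=\Delta_k,\qquad B^\top\Delta_k=\Delta_k-\rho^2\Delta_{k-1}.$$
These identities give the formula for $Q_iw_k$.

*Part 3.* By (6.1), $\|A_i\|=1$, so $M_i=A_i^\top A_i$ has the stated form. Thus
$$M=\frac{B^\top B}{2(1+\rho^2)}\oplus\frac{\rho^2+1/2}{2}.$$
The last entry is at least $1/2$, because $\rho^2\ge\cos^2\psi\ge1/2$. As a complex matrix, $U$ is unitary with eigenvalues $e^{\mathrm i(\psi+2\pi j)/L}$. It follows that
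$$\mu=\frac12-\frac{\rho}{1+\rho^2}\cos\frac\psi L\ \ge\ \sin^2\frac\psi{2L}\ \ge\ \frac{0.99\,\psi^2}{4L^2},$$
where the last step uses $\psi/(2L)\le\pi/32$.

The function $\mu(\psi)$ is continuous, tends to $0$ as $\psi\to0$, and exceeds $1/(7L^2)$ at $\psi=\pi/4$. This proves the claim about its range.

Finally, $-\log(\cos^2\psi)/\psi^2$ is increasing and is less than $1.2$ at $\pi/4$. Hence $-\log\rho^2\le1.2\,\psi^2/L\le5L\mu$. ∎

### 6.2. Proof of Lemma 3.2

**Properties of $\chi$ and $\omega$.** By definition, $\chi\in\operatorname{Range}(Q_1)$ and $\omega\in\operatorname{Range}(Q_0)$. By Lemma 3.1(2), $\chi\perp w_k$ for even $k$ and $\omega\perp w_k$ for odd $k$.

For $0\le k\le L-1$, Lemma 3.1(1) also gives $\chi-\omega=\Delta_{-1}\perp w_k$. So both vectors are orthogonal to these $w_k$, and
$$Z:=\operatorname{span}\{\chi,\omega,\xi\}\ \perp\ w_0,\dots,w_{L-1}. \tag{6.2}$$
Since $\omega\perp w_{-1}$ as well, we have $\omega\perp w_{-1}-w_0=\Delta_{-1}$.

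Let $y=B^{-\top}\Delta_{-1}$. The vector $\Delta_{-1}$ occupies an odd coordinate. Applying $E_0$ to $(I-\rho U^\top)y=\Delta_{-1}$ therefore gives $E_0y=\rho U^\top E_1y$. With (6.1), this yields $\|\omega\|=\rho\|\chi\|$.

Because $\chi=\omega+\Delta_{-1}$ is an orthogonal sum, we conclude that
$$\langle\chi,\omega\rangle=\|\omega\|^2=\rho^2\|\chi\|^2,\qquad
\|\chi\|^2=\frac{\rho^{-2}}{1-\rho^2}=\rho^{-2}\|w_0\|^2. \tag{6.3}$$

**Iteration 0, block 1.** The gradient is $M_1e^0=-2(\chi+\xi)$. Since $\langle e^0,\chi+\xi\rangle=-6\|\chi\|^2$ and $\|\chi+\xi\|^2=2\|\chi\|^2$,
$$e^1=e^0+3(\chi+\xi)=w_0+\chi-\xi=w_{-1}+\omega-\xi.$$

**Iteration 1, block 0.** The gradient is $g=M_0e^1=\omega-\rho^2\xi$. By (6.3), it is already orthogonal to $\chi+\xi$. Moreover,
$$\langle e^1,g\rangle=2\rho^2\|\chi\|^2,\qquad \|g\|^2=\rho^2(1+\rho^2)\|\chi\|^2.$$
Hence
$$e^2=e^1-\frac{2}{1+\rho^2}\,g=w_{-1}-\theta(\omega+\xi),\qquad\theta=\frac{1-\rho^2}{1+\rho^2}>0.$$

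**Iteration 2, block 0.** The gradient is $M_0e^2=-\theta(\omega+\rho^2\xi)$. All three gradients are nonzero, so the draws are accepted, and together they span $Z$.

No direction has been discarded, so $p^0,p^1,p^2$ also span $Z$. By Lemma 2.2, $e^3$ is the projection of $e^0$ onto $Z^\perp$. Equations (3.2) and (6.2) give $e^3=w_0$.

**Later iterations.** Suppose that $e^{k+3}=w_k$ and that $p^{j+3}$ is parallel to $\Delta_j$ for $0\le j<k$. By Lemma 3.1(2), only block $k\bmod2$ can be accepted, and its gradient is parallel to $\Delta_k-\rho^2\Delta_{k-1}$. Let $W$ be the span of the retained directions.

We have $\Delta_{k-1}\in W$. For $k=0$, this holds because $j_3=0$ gives $W=Z$. For $k\ge1$, it holds because the latest direction is retained.

We also have $\Delta_k\perp W$. The retained directions have indices at least $k+4-L$, and fall into two groups:

- Those of index at least $3$ are parallel to vectors $\Delta_j$ with $k-L<j<k$. These are orthogonal to $\Delta_k$ by Lemma 3.1(1).
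- A direction of index at most $2$ lies in $Z$, and can be retained only if $k+1\le L-1$. In that case $\Delta_k=w_k-w_{k+1}\perp Z$ by (6.2).

Therefore $p^{k+3}$ is parallel to $\Delta_k$. Since $w_k=w_{k+1}+\Delta_k$ is an orthogonal sum, $e^{k+4}=w_{k+1}$. This completes the induction.

**The error bound.** By (6.2) and (6.3),
$$\|e^0\|^2=\|w_0\|^2+20\|\chi\|^2\le21\rho^{-2}\|w_0\|^2.$$
For $k\ge1$, monotonicity of the error gives
$$\|e^k\|^2\ge\|e^{k+2}\|^2=\rho^{2k-2}\|w_0\|^2\ge\tfrac1{21}\rho^{2k}\|e^0\|^2.$$
The case $k=0$ is trivial. ∎

### 6.3. Proof of Theorem 3.5

**The system.** Let $L$ be the smallest even integer with $L\ge128\ell/t+1$, so $L\le131\ell/t$. If $c$ is small enough, then $\mu':=t\mu/2\le1/(7L^2)$. Choose $\psi$ so that (3.1) has parameter $\mu'$.

Take the direct sum of $t/2$ copies of (3.1)–(3.2), each with its own two blocks. It has at most $132\ell$ unknowns and parameter $\mu$.

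Every search direction lies in a single copy. Thus each copy runs the two-block method, retaining those of its own directions that were produced in the last $\ell-1$ iterations of the whole system.

**A favorable event.** Consider the independent uniform draws, including the rejected ones. For each copy, *mark* draws successively according to the word
$$1,0,0,\ 0,1,0,1,\dots$$
The next marked draw is the next occurrence of that copy's block named by the next letter. Given the past, a draw is marked for a specified copy with probability $1/t$. The number of its marks in a fixed interval of draws is therefore binomial.

Call a copy *good* if the first three draws falling in it are $1,0,0$. The copies are good independently, each with probability $1/8$.

Put $D=64\ell$ and $R=D\lceil K/\ell\rceil\le128K$. Consider the following events:

- (a) At least $t/32$ copies are good.
- (b) Among the first $R$ draws, every interval of length $\lfloor\ell/4\rfloor$ contains a mark of every copy.
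- (c) Among the first $R$ draws, every interval of length $D$ contains between $32\ell/t$ and $128\ell/t$ marks of every copy.

A binomial variable $X$ with mean $a$ satisfies $\mathbb P(X\le a/2)\le e^{-a/8}$ and $\mathbb P(X\ge2a)\le e^{-a/3}$. So (a) fails with probability at most $e^{-t/128}$.

For one copy and one interval, (b) fails with probability at most $e^{-\ell/(8t)}$, and (c) with probability at most $2e^{-8\ell/t}$. A union bound shows that (a)–(c) hold with the probability stated in the theorem. Assume from now on that they hold.

**Good copies follow the orbit.** We show by induction over the first $R$ draws that each good copy follows Lemma 3.2 and accepts exactly its marked draws.

Given the induction hypothesis, unmarked draws falling in a good copy are rejected. At a marked draw, we must check the conditions of an $L$-schedule.

By (b), the copy's previous three marks, or all of them if there are fewer, lie within the last $3\lfloor\ell/4\rfloor\le\ell-1$ draws. Their directions are therefore retained.

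By (a), (c) and the induction hypothesis, any $D$ consecutive earlier draws contain at least
$$(t/32)(32\ell/t)=\ell$$
accepted draws. So all retained directions come from the last $D$ draws, or from the first $D$ draws if fewer have occurred. By (c), at most $128\ell/t\le L-1$ of them belong to this copy. The conditions of an $L$-schedule hold, and the induction is complete.

**The error bound.** For $k\le K$, the first $k$ iterations occur within the first $D\lceil k/\ell\rceil$ draws. During this time, each good copy takes at most $L\lceil k/\ell\rceil$ steps.

At least $1/16$ of the copies are good, and $\rho^{2L}=\cos^2\psi\ge1/2$. Lemmas 3.1 and 3.2 give
$$\frac{\|e^k\|^2}{\|e^0\|^2}\ge\frac{\rho^{2L(k/\ell+1)}}{16\cdot21}\ge\frac1{672}\exp\Big(-\frac{5L^2\mu'k}{\ell}\Big).$$
Since $5L^2\mu'/\ell\le\frac52\cdot131^2\,\ell\mu/t$, the theorem follows. ∎

### 6.4. Proof of Proposition 3.6

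Let $A_0$, $A_1$, $e^0$ and $L$ be as in the proof of Theorem 3.3.

*Part 1.* Take the direct sum of $m_p+1$ copies of the matrix, and let block $i$ consist of all copies of $A_i$. Some copy contains no constraint row. Choose the solution to be $-e^0$ on that copy and zero elsewhere.

Then $x^0=0$, the projector $P$ is the identity on the chosen copy, and the run is that of Theorem 3.3.

Both projected blocks still have norm one. The constrained matrix $M$ is therefore the compression of the unconstrained one to $\operatorname{Range}(P)$. Its smallest eigenvalue on that space is at least $\mu$, and equality is attained on the chosen copy.

*Part 2.* Put $C_i=(2I-A_iA_i^\top)^{1/2}$, which is invertible because $\|A_i\|=1$. Define
$$\tilde A_0=\begin{pmatrix}A_0&C_0&0\\0&0&\sqrt2I\end{pmatrix},\qquad
\tilde A_1=\begin{pmatrix}A_1&0&C_1\\0&\sqrt2I&0\end{pmatrix},\qquad
\tilde x=\begin{pmatrix}-e^0\\C_0^{-1}A_0e^0\\0\end{pmatrix}.$$
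Let $\tilde A$ consist of these two blocks, and put $\tilde b=\tilde A\tilde x$. The matrix has full column rank and $4L+3\le4\ell+7$ columns.

First constrain the $2L+2\le2\ell+4$ rows containing $\sqrt2I$. The initial error is then $(e^0,0,0)$, and the projected blocks are $(A_i,0,0)$. Theorem 3.3 applies.

Now consider the unconstrained method. We have $\tilde A_i\tilde A_i^\top=2I$ and $\tilde A_0\tilde x=0$. Thus $\tilde b$ is supported on block $1$, and
$$\tilde A\tilde A^\top=2I+N,$$
where $N$ maps vectors supported on either block to vectors supported on the other.

The Lanczos vectors of $N$ started from $\tilde b$ therefore alternate between the two blocks, as observed by Reid [14]. The CGNE residuals are multiples of these vectors. So at each nonterminal CGNE iterate, exactly one block has a nonzero residual, and its gradient is parallel to the full gradient.

The next CGNE direction is this gradient orthogonalized against the previous direction, and it is orthogonal to all earlier directions. By induction, (1.2) reproduces CGNE under every $\ell$-schedule. It therefore terminates within $4L+3$ iterations. ∎

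### 6.5. Proof of Proposition 4.1

Suppose that $j_k$ is constant for $a\le k<a+N$, and condition on the run up to the iterate $x^a$. Let $\bar S_0,\dots,\bar S_{N-1}$ be the next $N$ draws, including rejected ones. Let $y_s$ be the error after $s$ of these draws. At most $N$ are accepted, so $\|e^{a+N}\|\le\|y_N\|$.

For $\gamma>0$, define
$$z_0=y_0,\qquad z_{s+1}=z_s-\gamma M_{\bar S_s}y_s.$$
All these vectors lie in $\mathcal R$. Since $j_k$ is constant, Lemma 2.2 shows that $y_s$ is orthogonal to $y_0-y_s$ and to all the earlier gradients $M_{\bar S_i}y_i$. Hence
$$\langle z_s,y_s\rangle=\|y_s\|^2.$$
The same lemma and $0\preceq M_S\preceq I$ give
$$\|y_{s+1}\|^2\le\|y_s-M_{\bar S_s}y_s\|^2\le\|y_s\|^2-y_s^\top M_{\bar S_s}y_s.$$
This also holds for a rejected draw.

Write $\|z\|_*^2=z^\top M^\dagger z$. Taking the expectation over $\bar S_s$ yields
$$
\begin{aligned}
\mathbb E_s\|z_{s+1}\|_*^2&\le\|z_s\|_*^2-2\gamma\|y_s\|^2+\gamma^2\nu\,y_s^\top My_s,\\
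\mathbb E_s\|y_{s+1}\|^2&\le\|y_s\|^2-y_s^\top My_s.
\end{aligned}
$$
So $\|z_s\|_*^2+\gamma^2\nu\|y_s\|^2$ decreases in expectation by at least $2\gamma\|y_s\|^2$. Summing over $s$, and using $\|y_s\|\ge\|y_N\|$, gives
$$(2\gamma N+\gamma^2\nu)\,\mathbb E\|y_N\|^2\le(\mu^{-1}+\gamma^2\nu)\|e^a\|^2.$$
With $\gamma=1/(\mu N)$, we obtain
$$\mathbb E\|e^{a+N}\|^2\le\Big(1-\frac{\mu N^2}{\nu+2\mu N^2}\Big)\|e^a\|^2.$$

Under (2.1), each period of $\ell$ iterations contains $N=\ell-1\ge\ell/2$ consecutive iterations with the same $j_k$. The remaining iteration does not increase the error. If $\mu\ell^2\le\nu$, each period therefore contracts the expected squared error by a factor at most $1-\mu\ell^2/(12\nu)$. ∎

### 6.6. Proof of Theorem 4.2

The symbols $\rho$, $U$ and $u_k$ are redefined in this proof.

**A rotating basis.** Let $\rho\in(0,1)$ and $s=\sqrt{1-\rho^2}$. Start from an orthonormal basis $(v_0,u_{-1},\dots,u_{-\ell})$ of $\mathbb R^{\ell+1}$, and define
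$$u_k=sv_k-\rho u_{k-\ell},\qquad v_{k+1}=\rho v_k+su_{k-\ell}\qquad(k\ge0).$$
Each $(v_k,u_{k-1},\dots,u_{k-\ell})$ is an orthonormal basis. The recursion has constant coefficients, so one orthogonal matrix $U$ maps every basis to the next. Direct calculation gives
$$(I-\rho U)v_k=su_k,\qquad\langle v_k,v_{k+1}\rangle=\rho,$$
and shows that $U$ fixes the nonzero vector $v_0+\frac{s}{1+\rho}\sum_{j=1}^\ell u_{-j}$.

**The matrix.** Put
$$F=\tfrac14(I-U)(I-\rho U),\qquad\lambda=\frac{s^2}{16\rho},\qquad G=\lambda I+F^\top F,\qquad A=G^{1/2}.$$
Since $U$ has a fixed vector, $\lambda_{\min}(G)=\lambda$.

Because $\ell\ge3$, any three consecutive vectors $u_k$ are orthonormal. Hence
$$\tfrac18\le\|Fu_0\|^2\le\|G\|\le1+\lambda.$$
Also, $Fv_k=\frac s4(u_k-u_{k+1})$, and so
$$\langle Gv_k,v_{k+1}\rangle=\lambda\rho-\frac{s^2}{16}=0\qquad(k\ge0). \tag{6.4}$$

**The sketches and the orbit.** Take $e^0=v_0$. Let $S=I$ with probability $1-\eta$. For each $0\le j\le\ell-2$, let $S=A^{-1}u_j$ with probability $\eta/(\ell-1)$; for this sketch, $M_S=u_ju_j^\top$.

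Suppose that the first $\ell-1$ draws are these rare sketches in increasing order of $j$, and that the subsequent draws are $I$. We claim that $e^k=\rho^kv_k$ and that $p^k$ is parallel to $u_k$.

For $k\le\ell-2$, the gradient is a nonzero multiple of $u_k$, and $u_k$ is orthogonal to the retained directions.

For $k\ge\ell-1$, the retained directions span $u_{k-1},\dots,u_{k-\ell+1}$. Their orthogonal complement is $\operatorname{span}\{u_k,v_{k+1}\}$. The gradient is parallel to $Gv_k$, which is orthogonal to $v_{k+1}$ by (6.4). So $p^k$ is again parallel to $u_k$.

In both cases,
$$e^{k+1}=\rho^k(v_k-su_k)=\rho^{k+1}v_{k+1},$$
which proves the claim. Therefore, for $k\ge\ell-1$,
$$\mathbb E\|e^k\|^2\ge\Big(\frac\eta{\ell-1}\Big)^{\ell-1}\big((1-\eta)\rho^2\big)^k. \tag{6.5}$$

**Choice of parameters.** Choose $\rho$ so close to $1$ that $\lambda<\min\{1/16,\delta/8\}$, and put $\mu_0=\lambda/\|G\|$. Then $\mu_0<\delta$ and
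$$1-\rho^2=16\rho\lambda\le16(1+\lambda)\mu_0<17\mu_0.$$

As $\eta\to0$, the matrix $M$ tends to the invertible matrix $G/\|G\|$. Hence $\mu\to\mu_0$, and the smallest variance bound tends to $1$. For sufficiently small $\eta\le\delta$, we therefore have $\mu\le\delta$, variance bound $1+\delta$, and
$$(1-\eta)\rho^2\ge1-17\mu.$$
Taking $k$th roots in (6.5) completes the proof. ∎
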